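\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\oM}{\overline{\boldsymbol{M}}}
\newcommand{\oV}{\overline{V}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\hth}{\hat{\boldsymbol{\theta}}}
\newcommand{\tl}{\tilde{\lambda}_x}
\newcommand{\eps}{\epsilon_*}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}

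\title{A Short Regret Analysis for Clustering of Bandits\\ with Misspecified User Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In clustering of bandits, an agent pools the feedback of users whose preferences appear to agree. Wang, Xie, Liu, Li and Lui (2023) studied the case where rewards are linear only up to an error $\eps$. Their main theorem is a four-term regret bound for the RCLUMB algorithm, with leading order $O(\eps T\sqrt{md\log T}+d\sqrt{mT}\log T)$. We give a short proof of this theorem. A sample from a user at distance $\Delta$ can be read as a sample from the current user with misspecification $\eps+\Delta$. One regression inequality therefore covers single users, correct clusters and incorrect clusters. The set of pooled users always lies between two balls in parameter space, so we never solve for a time at which clustering succeeds. The resulting bound is also sharper: the misclustering term drops by a factor of at least $d$, and the cost of learning the clusters stays bounded as their gap approaches the resolution limit.
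\end{abstract}

\section{Introduction}

Contextual linear bandits model repeated recommendation to one user \cite{abbasi}. Clustering of bandits (CB) extends the model to many users who fall into a few unknown groups \cite{gentile}. Wang et al.\ \cite{wang} allowed each user's rewards to deviate from linearity, and called the problem clustering of bandits with misspecified user models (CBMUM). Their main result \cite[Theorem 5.3]{wang} bounds the regret of their algorithm RCLUMB by
\begin{equation}\label{eq:source}
O\bigg(u\Big(\frac{d}{\tl(\gamma_1-\zeta)^2}+\frac1{\tl^2}\Big)\log T
+\frac{\tilde u}{u}\frac{\eps\sqrt d\,T}{\tl^{1.5}}
+\eps T\sqrt{md\log T}+d\sqrt{mT}\log T\bigg).
\end{equation}
Here $u$ users form $m$ clusters in dimension $d$, and $T$ is the horizon. The other symbols are defined below.

The difficulty is that nearby clusters may never be separated. The original proof \cite[Appendices E and G--J]{wang} meets it in stages. It expands the regression error three times: for one user, for a correct cluster and for an incorrect cluster. The last case needs a dedicated matrix inequality. It also solves for a time $T_0$ after which the graph is good, using three lemmas of \cite{lizhang}, and then sums the two parts of the confidence radius separately over the changing components of the graph. We show that much of this can be dropped.

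\subsection{Our Contributions}

\noindent\textbf{A Simpler Proof.}
We count misclustering as misspecification. Lemma~\ref{lem:ridge}, whose proof takes a few lines, then replaces the three expansions and the matrix inequality. Lemma~\ref{lem:balls} reads the shape of the pooled set directly from the deletion rule and replaces the computation of $T_0$. The confidence radii are summed in one display. No lemma of \cite{wang} or \cite{lizhang} is used.

\medskip\noindent\textbf{A Sharper Bound.}
For the same algorithm, assumptions and instance parameters, we replace $\gamma_1-\zeta$ by $\gamma_1$ in Eq.(\ref{eq:source}). We also replace both $1/\tl^2$ and $\sqrt d/\tl^{1.5}$ by $1/\tl$. All inputs of the algorithm are given explicitly, and all hidden constants are absolute.

\section{Related Work}

Our argument draws on two bodies of work: CB and misspecified linear bandits (MLB).

The paper \cite{gentile} introduces the graph-based approach to CB. It also bounds the information in the played arm by a minimum over the offered arms, as we do. The work \cite{lizhang} provides the form of the analysis that \cite{wang} follows. The paper \cite{demystify} weakens the assumptions on arms by changing the algorithm or the setting, and observes that $\tl$ can be exponentially small in the number of arms. The closest work is \cite{wang}, and we know of no simpler published proof of its theorem. We keep two of its steps: comparing the pooled Gram matrix with that of the true cluster, and charging misclustering only to hard-to-cluster users.

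In MLB, the enlarged confidence radius and the Cauchy--Schwarz step in Lemma~\ref{lem:ridge} come from \cite{lattimore}; see also \cite[Lemma 8]{zanette}. The paper \cite{wang} applies this step to the model deviations, but not to the differences between users. Related bounds on pooling bias appear for federated bandits \cite{blaser} and for offline preference learning \cite{offline}. Our eigenvalue bound uses the trace-exponential method of \cite{aw}; see also \cite{tropp}.

\section{Problem Setup}\label{sec:setup}

We recall the model of \cite{wang}. We write $\norm{\cdot}$ for the Euclidean norm and $\norm{\bx}_{\bM}^2=\bx^\top\bM\bx$.

Each user $i\in\cU=\{1,\dots,u\}$ has an unknown vector $\bth_i\in\RR^d$ with $\norm{\bth_i}\le1$. Equality of these vectors divides $\cU$ into clusters $V_1,\dots,V_m$, and $V_{j(i)}$ is the cluster of $i$. In round $t$, a user $i_t$ arrives with a set $\cA_t$ of at most $K$ arms, whose features satisfy $\norm{\bx_a}\le1$. The agent picks $a_t\in\cA_t$. With $\bx_t=\bx_{a_t}$, the reward is
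\[
r_t=\bx_t^\top\bth_{i_t}+\epsilon^{i_t,t}_{a_t}+\eta_t ,
\]
and it lies in $[0,1]$ whichever arm is picked. Given everything that precedes it, the noise $\eta_t$ is centered and $1$-sub-Gaussian.

\begin{assumption}[Arrivals]\label{as:users}
The user $i_t$ is uniform on $\cU$ and independent of the past.
\end{assumption}

\begin{assumption}[Arms]\label{as:arms}
Given the past, $i_t$ and $|\cA_t|$, the features are i.i.d.\ from a fixed law $\rho$, and $\lambda_x=\lambda_{\min}(\EE_\rho[\bx\bx^\top])>0$. For each unit vector $\bv$, the variable $(\bv^\top\bx)^2$ is sub-Gaussian with variance at most $\sigma^2$.
\end{assumption}

\begin{assumption}[Deviations]
For all $i,t,a$ we have $|\epsilon^{i,t}_a|\le\eps$, where $\eps$ is known.
\end{assumption}

\noindent\textbf{Remark 1.} From the last sentence of Assumption~\ref{as:arms} we use only the variance bound. The positive gap between clusters assumed in \cite{wang} is automatic, as there are finitely many. We take $K\ge2$ and $T\ge3$, since otherwise the regret is at most $2$.

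\medskip
Let $a_t^*$ be an arm of largest mean reward, and let $R_t\in[0,1]$ be the difference between the mean rewards of $a_t^*$ and $a_t$. The regret is $R(T)=\EE\sum_{t\le T}R_t$. As in \cite{wang}, put
\[
\tl=\int_0^{\lambda_x}\big(1-e^{-(\lambda_x-y)^2/(2\sigma^2)}\big)^K\,dy,
\qquad \zeta=2\eps\sqrt{2/\tl}.
\]

\section{Algorithm}

This section restates RCLUMB. For $S\subseteq\cU$, let $\sum_S$ denote a sum over the completed rounds $s$ with $i_s\in S$, and let $T_S$ count those rounds. Define
\begin{gather*}
\bM_S=\sum\nolimits_S\bx_s\bx_s^\top,\qquad
\oM_S=\lambda\bI+\bM_S,\qquad
\hth_S=\oM_S^{-1}\sum\nolimits_S r_s\bx_s,\\
H_S(\bx)=\sum\nolimits_S|\bx^\top\oM_S^{-1}\bx_s|,\qquad
C_S(\bx)=\beta\norm{\bx}_{\oM_S^{-1}}+\eps H_S(\bx).
\end{gather*}
We omit the time index and write $i$ for $\{i\}$. Let $L(n)=1+\log(1+n)$ and $f(n)=\sqrt{L(n)/(1+n)}$. The algorithm starts from the complete graph on $\cU$ and takes three steps in round $t$.

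\medskip\noindent\textbf{Cluster Detection.} Let $\oV_t$ consist of $i_t$ and its neighbors.

\smallskip\noindent\textbf{Recommendation.} Play any arm that maximizes $\min\{1,\bx_a^\top\hth_{\oV_t}+C_{\oV_t}(\bx_a)\}$.

\smallskip\noindent\textbf{Graph Update.} Record the reward, then delete each edge $(i_t,\ell)$ with
\[
\norm{\hth_{i_t}-\hth_\ell}\ge\alpha_1\big(f(T_{i_t})+f(T_\ell)\big)+\alpha_2\eps .
\]

\noindent\textbf{Inputs.} We use $\beta=\sqrt\lambda+\sqrt{2\log T+d\log(1+T/(\lambda d))}$, as in \cite{wang}. The theorem there does not specify $\lambda,\alpha_1,\alpha_2$, so a proof has to choose them. For $d\ge2$ we set
\begin{equation}\label{eq:inputs}
\kappa=\frac{17}{8}\tl,\qquad N=\frac{9\log T}{\kappa},\qquad
\alpha_1=\frac{2(\beta+\eps\sqrt N)}{\sqrt\lambda\,f(N)},\qquad
\alpha_2=\sqrt{2/\tl}.
\end{equation}
This $\alpha_2$ is the value implicit in \cite[Appendix H]{wang}. No input depends on the clusters or their gaps.

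Put $w(n)=\alpha_1f(n)/2$. The deletion threshold is then $2w(T_{i_t})+2w(T_\ell)+\zeta/2$. On $[0,\infty)$ the function $w(n)$ decreases and $\sqrt n\,w(n)$ increases, so
\begin{equation}\label{eq:w}
w(n)\ge\frac{\beta+\eps\sqrt N}{\sqrt{\lambda\max\{1,n/N\}}},\qquad w(4n)\ge\frac{w(n)}2 .
\end{equation}

\section{Theoretical Analysis}

The bound involves two instance parameters from \cite{wang}.

\begin{definition}[Separable gap]
Let $\gamma_1$ be the least distance $\norm{\bth_i-\bth_\ell}$ that exceeds $\zeta$, or $\infty$ if there is none.
\end{definition}

\begin{definition}[Hard-to-cluster users]
Let $B_i=\{\ell:\norm{\bth_\ell-\bth_i}\le\zeta\}$. User $i$ is \emph{hard} if $B_i\ne V_{j(i)}$. Let $\tilde u$ be the number of hard users.
\end{definition}

\begin{theorem}[Regret of RCLUMB]\label{thm:main}
Let the assumptions of Section~\ref{sec:setup} hold. If $d\ge2$ and $1\le\lambda\le\log T$, then RCLUMB with the inputs in Eq.(\ref{eq:inputs}) satisfies
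\begin{equation}\label{eq:main}
R(T)=O\bigg(\frac{u\log T}{\tl}\Big(1+\frac{d\log T}{\lambda\gamma_1^2}\Big)
+\frac{\tilde u}{u}\frac{\eps T}{\tl}
+\eps T\sqrt{md\log T}+d\sqrt{mT}\log T\bigg).
\end{equation}
If $d=1$, then RCLUMB with the inputs in Appendix~\ref{app:one} satisfies $R(T)=O(\eps T\sqrt{\log T}+\sqrt T\log T)$. The hidden constants are absolute.
\end{theorem}

\noindent\textbf{Discussion and Comparison.}
Take $\lambda=\log T$, which is within the range allowed in \cite[Appendix H]{wang}. Since $\tl\le\lambda_x\le1/d$, each term of Eq.(\ref{eq:main}) is at most the matching term of Eq.(\ref{eq:source}). The second is smaller by the factor $\sqrt{d/\tl}\ge d$. For $d=1$ only the last two terms are needed. Thus Eq.(\ref{eq:source}) holds in every dimension.

A constant $\lambda$ costs one more logarithm in the gap term. For either choice, the first two terms are of lower order when the instance is fixed and $T\to\infty$. This gives the short form $O(\eps T\sqrt{md\log T}+d\sqrt{mT}\log T)$ stated in \cite{wang}.

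\medskip
The proof for $d\ge2$ uses three lemmas. The first is deterministic. Write $\xi_S=\sqrt\lambda+\norm{\sum_S\eta_s\bx_s}_{\oM_S^{-1}}$.

\begin{lemma}[Misclustering as misspecification]\label{lem:ridge}
Let $i\in S\subseteq\cU$ and $\Delta=\max_{\ell\in S}\norm{\bth_\ell-\bth_i}$. For all $\bx\in\RR^d$,
\[
|\bx^\top(\hth_S-\bth_i)|\le\xi_S\norm{\bx}_{\oM_S^{-1}}+(\eps+\Delta)H_S(\bx),
\qquad H_S(\bx)\le\sqrt{T_S}\,\norm{\bx}_{\oM_S^{-1}} .
\]
\end{lemma}

\begin{proof}
Every pooled reward has the form $r_s=\bx_s^\top\bth_i+e_s+\eta_s$ with $|e_s|\le\eps+\Delta$. Hence
\[
\hth_S-\bth_i=\oM_S^{-1}\Big(\sum\nolimits_S\eta_s\bx_s-\lambda\bth_i\Big)+\sum\nolimits_S e_s\oM_S^{-1}\bx_s .
\]
The vector in parentheses has $\oM_S^{-1}$-norm at most $\xi_S$, which gives the first claim. For the second, Cauchy--Schwarz gives $H_S(\bx)^2\le T_S\,\bx^\top\oM_S^{-1}\bM_S\oM_S^{-1}\bx\le T_S\norm{\bx}^2_{\oM_S^{-1}}$.
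\end{proof}

The second lemma collects the concentration bounds and is proved in Appendix~\ref{app:event}. Put $n_t=(t-1)/(2u)$ and $w_t=w(n_t)$.

\begin{lemma}[Good event]\label{lem:event}
Let $d\ge2$ and $u\le T$. Then $\kappa\le1/d$, and there is an event $\cE$ of probability $1-O(ud/T)$ on which the following hold at the start of every round $t\le T$, for all $i\in\cU$:
\begin{enumerate}
\item[(a)] $\xi_{B_i}\le\beta$, and $\xi_S\le\beta\sqrt{|S|}$ for every nonempty $S\subseteq\cU$;
\item[(b)] $\bM_i\succeq\kappa(T_i-N)\bI$;
\item[(c)] $n_t\le T_i\le4n_t$, provided $n_t\ge2N$.
\end{enumerate}
\end{lemma}

The third lemma is all we need to know about the graph.

\begin{lemma}[Two balls]\label{lem:balls}
On $\cE$, in every round with $n_t\ge2N$,
\[
\{\ell:\norm{\bth_\ell-\bth_{i_t}}<w_t\}\ \subseteq\ \oV_t\ \subseteq\ \{\ell:\norm{\bth_\ell-\bth_{i_t}}\le0.99\zeta+6w_t\}.
\]
In particular, $V_{j(i_t)}\subseteq\oV_t$.
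\end{lemma}

\begin{proof}
Consider any user $i$ at the start of any round, and let $\mu=\lambda_{\min}(\oM_i)$. By (b) and $\lambda\le\kappa N$, we have $T_i\le N+\mu/\kappa$ and $\mu\ge\lambda\max\{1,T_i/N\}$. Apply Lemma~\ref{lem:ridge} with $S=\{i\}$. By (a), Eq.(\ref{eq:w}) and $\eps/\sqrt\kappa=\zeta/\sqrt{17}$,
\[
\norm{\hth_i-\bth_i}\le\frac{\beta+\eps\sqrt{T_i}}{\sqrt\mu}
\le\frac{\beta+\eps\sqrt N}{\sqrt\mu}+\frac{\eps}{\sqrt\kappa}
\le w(T_i)+0.245\,\zeta .
\]
So the estimated and true distances between $i$ and $\ell$ differ by at most $W+0.49\zeta$, where $W=w(T_i)+w(T_\ell)$. The deletion threshold is $2W+\zeta/2$.

A deleted edge therefore had $\norm{\bth_i-\bth_\ell}\ge W$ at deletion, and $W$ has not increased since. A surviving edge passed the test when its statistics last changed, so $\norm{\bth_i-\bth_\ell}\le3W+0.99\zeta$. Finally, (c) and Eq.(\ref{eq:w}) give $w_t\le W\le2w_t$ in round $t$.
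\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $d\ge2$]
Assume $u\le T$, since otherwise $R(T)\le u$. The complement of $\cE$ and the rounds with $n_t<2N$ cost $O(ud+uN)=O(u\log T/\tl)$ in total. From now on we work on $\cE$, and $t$ ranges over the rounds with $n_t\ge2N$.

\medskip\noindent\textbf{1. Regret in one round.}
Write $i=i_t$ and $S=\oV_t$, and let $\Delta$ be as in Lemma~\ref{lem:ridge}. By (b) and (c), $\oM_S\succeq\frac12\kappa T_S\bI$ and $T_S\ge|S|n_t$. By (a), $\xi_S\le\beta$ if $S=B_i$. In any case $\xi_S\le\beta\sqrt{T_S/n_t}\le w_t\sqrt{T_S}$, by (a), Eq.(\ref{eq:w}) and $\lambda\le N$. So for $\norm{\bx}\le1$, Lemma~\ref{lem:ridge} gives
\[
|\bx^\top(\hth_S-\bth_i)|\le C_S(\bx)+D_t,\qquad
D_t=\sqrt{2/\kappa}\,\big(\Delta+w_t\II\{S\ne B_i\}\big).
\]
Since $\bx_{a_t^*}^\top\bth_i\le1$, the selection rule yields
\[
\bx_{a_t^*}^\top\bth_i
\le\min\{1,\bx_{a_t^*}^\top\hth_S+C_S(\bx_{a_t^*})\}+D_t
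\le\bx_t^\top\hth_S+C_S(\bx_t)+D_t
\le\bx_t^\top\bth_i+2C_S(\bx_t)+2D_t .
\]
Put $g=\gamma_1/600$. We bound $D_t$ by Lemma~\ref{lem:balls}, recalling that $\zeta<\gamma_1$.
\begin{itemize}
\item If $w_t\ge g$, then $\Delta\le600w_t$, so $D_t=O(w_t/\sqrt\kappa)$.
\item If $w_t<g$, then $\Delta<\gamma_1$, so $V_{j(i)}\subseteq S\subseteq B_i$. Thus $D_t=0$ unless $i$ is hard. For hard $i$ we have $\Delta\le\zeta$, and any $\ell\in B_i\setminus S$ satisfies $w_t\le\norm{\bth_\ell-\bth_i}\le\zeta$. Hence $D_t\le2\zeta\sqrt{2/\kappa}=O(\eps/\tl)$.
\end{itemize}
Let $h(n)=\min\{1,w(n)/\sqrt\kappa\}\,\II\{w(n)\ge g\}$. As $R_t\le1$, we obtain
\begin{equation}\label{eq:round}
R_t\le2\eps+2C_{\oV_t}(\bx_t)+O\Big(\frac{\eps}{\tl}\II\{i_t\text{ is hard}\}+h(n_t)\Big).
\end{equation}

\noindent\textbf{2. Summing over rounds.}
Since $V_{j(i_t)}\subseteq\oV_t$, Lemma~\ref{lem:ridge}, Cauchy--Schwarz and the standard potential bound in Eq.(\ref{eq:potential}) give
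\begin{equation}\label{eq:bonus}
\sum_tC_{\oV_t}(\bx_t)\le(\beta+\eps\sqrt T)\sum_t\norm{\bx_t}_{\oM_{V_{j(i_t)}}^{-1}}
\le(\beta+\eps\sqrt T)\sqrt{2mdT\log(1+T)} .
\end{equation}
As $\beta^2=O(d\log T)$, this and $2\eps T$ account for the last two terms of Eq.(\ref{eq:main}). Hard users arrive $\tilde uT/u$ times in expectation, which gives the second term.

It remains to sum $h(n_t)$, which is zero if $\gamma_1=\infty$. Otherwise $\zeta<\gamma_1\le2$, so $\eps^2N=O(\log T)$. By the definition of $w$,
\[
w(n)^2\le\frac An\cdot\frac{L(n)}{L(N)},\qquad
A=\frac{2N(\beta+\eps\sqrt N)^2}{\lambda}=O\Big(\frac{Nd\log T}{\lambda}\Big).
\]
Also $A/\kappa=O(N^3)$, because $d\log T\le N$ and $1/\kappa\le N$. For $n\le N^6$ we have $L(n)\le6L(N)$, so $h(n)=0$ unless $n\le6A/g^2$. For $n>N^6$ we have $h(n)\le w(n)^3/(g^2\sqrt\kappa)=O(Ag^{-2}N^{3/2}n^{-5/4})$. Each range thus contributes $O(A/g^2)$ to the integral of $h$. As $h$ is nonincreasing,
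\[
\sum_th(n_t)\le2u\int_0^\infty h(n)\,dn=O\Big(\frac{uA}{g^2}\Big)=O\Big(\frac{ud\log^2T}{\lambda\tl\gamma_1^2}\Big).
\]
Summing Eq.(\ref{eq:round}) and taking expectations proves Eq.(\ref{eq:main}).
\end{proof}

\noindent\textbf{Remark 2.} The proof also supplies three steps that are not justified in \cite{wang}.
\begin{enumerate}
\item[(i)] That paper applies a confidence bound for fixed sets to the random set $\oV_t$. Lemma~\ref{lem:event}(a) holds for all sets at once.
\item[(ii)] It checks the deletion rule only for users with many samples, although deletions are permanent. The proof of Lemma~\ref{lem:balls} covers every round.
\item[(iii)] Its value of $\zeta$ relies on eigenvalue growth at rate $2\tl$, while its Appendix J gives rate $\tl$. Lemma~\ref{lem:arms} provides the missing factor for $d\ge2$. For $d=1$ the rate $2\tl$ can fail (take $\bx\equiv1$ and small $\sigma$), so we treat that case separately.
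\end{enumerate}

\section{Conclusion}

The regret bound for RCLUMB follows from one regression inequality and a comparison of the pooled set with two balls. The same argument reduces the first two terms of the bound. We have not revisited the lower bound or the set-based algorithm of \cite{wang}. Lemma~\ref{lem:ridge} holds for any rule that selects the pooled set, so it may also shorten other analyses in CB.

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem:event}}\label{app:event}

Taking traces in Lemma~\ref{lem:arms} gives $\kappa\le1/d$.

\medskip\noindent(a) Apply Eq.(\ref{eq:selfnorm}) to each $B_i$ with $\delta=1/T$, and to each nonempty $S$ with $\delta=T^{-|S|}$. The failure probabilities sum to at most $u/T+(1+1/T)^u-1\le3u/T$.

\medskip\noindent(b) Let $Z=e^{\kappa T_i/9}\tr e^{-\bM_i/9}$. It starts at $d$ and changes only when $i_t=i$. On $[0,1/9]$ we have $e^{-y}\le1-\frac{17}{18}y$, so Lemma~\ref{lem:arms} gives
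\[
\EE\big[e^{-\bx_t\bx_t^\top/9}\mid\text{past},i_t\big]\preceq(1-\kappa/9)\bI\preceq e^{-\kappa/9}\bI .
\]
The Golden--Thompson inequality, $\tr e^{P+Q}\le\tr(e^Pe^Q)$ for symmetric $P,Q$, now shows that $Z$ is a nonnegative supermartingale. By Ville's maximal inequality, it reaches $T$ with probability at most $d/T$. If it does not, then $\kappa T_i-\lambda_{\min}(\bM_i)\le9\log T=\kappa N$ at all times. Take a union bound over $i$.

\medskip\noindent(c) The count $T_i$ is binomial with mean $2n_t\ge36\log T$. By the Chernoff bounds, it lies outside $[n_t,4n_t]$ with probability at most $2e^{-n_t/4}\le2T^{-4}$. Take a union bound over $i$ and $t$.\qed

\section{Technical Lemmas}

We quote two standard facts \cite[Theorem 1, Lemmas 10 and 11]{abbasi}, applied to the rounds that serve a fixed set $S$. With probability at least $1-\delta$, in all rounds up to $T$,
\begin{equation}\label{eq:selfnorm}
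\Big\|\sum\nolimits_S\eta_s\bx_s\Big\|^2_{\oM_S^{-1}}\le2\log\frac1\delta+d\log\Big(1+\frac{T}{\lambda d}\Big).
\end{equation}
For $\lambda\ge1$, with $\oM_S$ taken at the start of round $t$, it always holds that
\begin{equation}\label{eq:potential}
\sum_{t\le T:\,i_t\in S}\norm{\bx_t}^2_{\oM_S^{-1}}\le2d\log\Big(1+\frac{T}{\lambda d}\Big).
\end{equation}
The next lemma is the only step of the proof that uses the formula for $\tl$.

\begin{lemma}\label{lem:arms}
If $d\ge2$, then $\EE[\bx_t\bx_t^\top\mid\text{past},i_t]\succeq\frac94\tl\bI$ under any selection rule.
\end{lemma}

\begin{proof}
Put $\tau=\lambda_x^2/\sigma^2$ and $p=\tau/(1+\tau)$. We first show $\tau\le2$. Let $z_1,z_2$ be two coordinates of $(\EE_\rho[\bx\bx^\top])^{-1/2}\bx$. The four forms $z_1$, $z_2$, $(z_1\pm z_2)/\sqrt2$ have second moment $1$. Their fourth powers sum to $\frac32(z_1^2+z_2^2)^2$, whose mean is at least $6$. So one of them has fourth moment at least $\frac32$. Rescaling it to $\bv^\top\bx$ with $\norm{\bv}=1$ gives $\sigma^2\ge\frac12(\EE(\bv^\top\bx)^2)^2\ge\frac12\lambda_x^2$. Hence $\tau\le2$ and $p\le\frac23$.

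For $y\ge0$, the inequality $\tanh(y/2)\le y/2$ reads $1-e^{-y}\le2y/(2+y)$. So for $s\in[0,1]$,
\[
1-e^{-\tau s^2/2}\le\frac{2\tau s^2}{4+\tau s^2}\le ps,
\]
where the last step follows from $2s+\tau s(2-s)\le4$. Since $K\ge2$,
\[
\tl=\lambda_x\int_0^1(1-e^{-\tau s^2/2})^K\,ds\le\frac{\lambda_xp^K}{K+1}\le\frac29\lambda_xp^{K-1}.
\]

Now fix any unit vector $\bv$. For $\bx\sim\rho$ put $Y=(\bv^\top\bx)^2$, $q=(\EE Y)^2/\EE Y^2\in[p,1]$ and $c=\EE Y/(2q)$. From $\min\{y,1\}\ge y-y^2/4$ we get $\EE\min\{Y/c,1\}\ge q$. Whichever arm is played,
\[
(\bv^\top\bx_t)^2\ge c\prod_{a\in\cA_t}\min\{(\bv^\top\bx_a)^2/c,\,1\}.
\]
By independence, the conditional mean of the right side is at least $cq^K\ge\frac12\lambda_xp^{K-1}\ge\frac94\tl$.
\end{proof}

\section{Proof of Theorem \ref{thm:main} in Dimension One}\label{app:one}

In dimension one, the nonnegativity of rewards makes clustering unnecessary. Take $\sqrt\lambda=4\eps\sqrt T+4\sqrt{\log T}$, $\alpha_1=2T/f(T)$ and $\alpha_2=1$. Since $|\hat\theta_i|\le T$, no edge is ever deleted. The index of an arm $x$ is thus $\min\{1,J(x)\}$, where $J(x)=\hat\theta x+c|x|$, $\hat\theta=\hat\theta_{\cU}$ and $c=C_{\cU}(1)\ge(\lambda/\overline M_{\cU})^{1/2}$.

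Mean rewards are nonnegative, so $x\theta_i\ge-\eps$ for every user $i$ and every $x$ in the support of $\rho$. After changing all signs if necessary, the support has a positive point of largest absolute value. Testing at that point shows that $|x\theta_i|\le\eps$ on the whole support whenever $\theta_i\le0$. Hence $-\eps|x_s|\le x_s^2\theta_{i_s}\le x_s^2$ in every round.

We have $\sum_{\cU}|x_s|\le(T\overline M_{\cU})^{1/2}$. By Eq.(\ref{eq:selfnorm}), with probability at least $1-1/T$ we also have $|\sum_{\cU}\eta_sx_s|\le2(\overline M_{\cU}\log T)^{1/2}$ throughout. Substituting these bounds into $\hat\theta=\sum_{\cU}r_sx_s/\overline M_{\cU}$ gives
\[
-c/2\le\hat\theta\le1+c/2 .
\]
Let $x^*=x_{a_t^*}$ and $x_t^-=\max\{-x_t,0\}$. We claim that $x^*-x_t\le4x_t^-+2c|x_t|$. This is clear if $x^*\le0$, so let $x^*>0$.
\begin{itemize}
\item If $J(x_t)\ge1$, then $x^*\le1\le(1+2c)|x_t|$.
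\item If $J(x_t)<1$, then $(c+\hat\theta)x^*\le J(x_t)$. For $x_t\ge0$ this gives $x^*\le x_t$. For $x_t<0$ it gives $x^*\le3|x_t|$, because $c-\hat\theta\le3(c+\hat\theta)$.
\end{itemize}
The claim holds in each case. If $\theta_{i_t}>0$, multiply it by $\theta_{i_t}\le1$ and use $\theta_{i_t}x_t^-\le\eps$ to get $R_t\le6\eps+2C_{\cU}(x_t)$. If $\theta_{i_t}\le0$, then $R_t\le4\eps$ directly. Summing as in Eq.(\ref{eq:bonus}), with the single set $\cU$, gives
\[
R(T)\le1+6\eps T+2(\beta+\eps\sqrt T)\sqrt{2T\log(1+T)}=O\big(\eps T\sqrt{\log T}+\sqrt T\log T\big).
\]
This completes the proof of Theorem~\ref{thm:main}.\qed

\end{document}
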